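# For Which Classes Does Unlabeled Data Provably Help?

Claude

*Autonomous unpublished manuscript*

## A Class-by-Class Analysis of the Sample Complexity of Semi-Supervised Learning

## Abstract

Ben-David, Lu and Pál conjectured that, for every hypothesis class, knowing the unlabeled distribution saves at most a constant factor in labeled examples. Counterexamples are known, and we ask which classes they are. Throughout, the supervised learner is allowed a constant factor in the accuracy $\epsilon$, and the saving is measured on the worst unlabeled distribution for that $\epsilon$.

In the agnostic setting we decide the conjecture for every class of finite VC dimension. It holds if and only if every finite set of points on which the class is not unanimous is covered by the disagreement sets of boundedly many pairs of hypotheses. For all other such classes the saving is $\Theta(\log(1/\epsilon))$, with constants depending on the VC dimension.

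We then let both learners share prior knowledge in the form of a subclass. For every class we determine the largest saving over its subclasses, up to factors independent of the class. In the realizable setting it is $d+\log\min\{s,1/\epsilon\}$, where $d$ is the VC dimension and $s$ is the star number. In the agnostic setting it is the local metric entropy of the class. Hence, in either setting, the conjecture holds uniformly over all subclasses exactly when the star number is finite. Finally, the agnostic dichotomy has no realizable counterpart: for a single class, the realizable saving can diverge arbitrarily slowly.

## 1 Introduction

Labels usually cost more than the examples they are attached to. A basic task for the theory of semi-supervised learning (SSL) is therefore to say when unlabeled examples can take the place of labeled ones.

Ben-David, Lu and Pál [3] gave this task a clean form. The semi-supervised learner is handed the unlabeled distribution itself, and nothing is assumed about how the labels relate to it. They conjectured that for each class a single supervised learner comes within a constant factor of this ideal on every unlabeled distribution. They stated one conjecture for the realizable setting and one for the agnostic setting, and verified special cases on the real line.

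It later emerged that the answer depends on the class, and that the VC dimension does not determine it [10, 15]. This leaves the question of which property of a class makes unlabeled data valuable. We give two answers. Both allow the supervised learner a constant factor in accuracy, for a reason explained in Section 3.

The first answer concerns agnostic learning of one class of finite VC dimension. Such classes fall into two groups, separated by a covering property that is usually easy to check. In the first group, empirical risk minimization (ERM) is within a constant factor of every semi-supervised learner on every distribution. In the second, every supervised learner loses a factor of order $\log(1/\epsilon)$. Intervals on the line belong to the first group, and intervals of unit length belong to the second.

The second answer concerns prior knowledge about the labels alone. It is argued in [3] that such knowledge is a poor justification for SSL, since a supervised learner can use it too. We model the knowledge as a subclass known to both learners, and compute the largest resulting saving for every class in both settings. The saving is bounded if and only if the star number is finite. The same condition decides whether active learning has logarithmic worst-case label complexity [17]. So, among VC classes, unlabeled data gives unbounded savings over the subclasses precisely where active learning fails to give exponential ones.

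Section 2 reviews earlier work. Section 3 is a short detour on how the conjectures should be read. Section 4 sets up the model and Section 5 states the results. Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Related Work

Benedek and Itai [4] related learning under a known distribution to covers of the class. Dudley, Kulkarni, Richardson and Zeitouni [11] showed that small covers do not suffice when the distribution is unknown. Kääriäinen [19] observed that unlabeled data lets a learner move to the center of the version space, which can halve its error.

Darnstädt and Simon [9] constructed supervised learners that compete with distribution-specific ones on most distributions drawn from a prior. Darnstädt, Simon and Szörényi [10] refuted the realizable conjecture with a class of infinite VC dimension. For VC dimension $d$ they bounded the realizable saving by $O(d\log(1/\epsilon))$. Golovnev, Pál and Szörényi [15] proved a saving of order $\log n$ for the $n$ coordinate projections on $\{0,1\}^n$, and no saving for the class of all functions. These are general upper bounds and particular examples. None of them gives a necessary and sufficient condition.

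Göpfert et al. [16] study minimax rates over a fixed family of distributions, and show that the agnostic rate of a VC class cannot be improved when the family is rich enough. Our comparison, like that of [3], is made distribution by distribution. Dughmi and Pour [12, 13] obtain positive results for all classes by competing only with guarantees that can be certified from unlabeled data.

Several of our tools have antecedents.

- The star number and its relation to disagreement regions and local entropy are due to Hanneke and Yang [17].
- ERM was analyzed through local entropy by Bshouty, Li and Long [8] and by Zhivotovskiy and Hanneke [23]. The chaining step in Lemma 14 is of this kind. Local packings give lower bounds under label noise in [21, 23].
- Distributions that single out one hypothesis appear in [10, 11, 15]. Our planting trick extends that idea from one example to a general construction.
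- The coupon-collector argument in Lemma 12 is familiar from lower bounds for consistent and proper learners [2, 7]. The block argument in the proof of Corollary 5 follows [7].
- Lemma 15 combines the minimax theorem with the dual VC dimension, as in [20]. Lemma 10 is an approximate relative of the sunflower lemma [14].

## 3 Issues with a Literal Reading of the Conjectures

In [3] both learners must reach the same accuracy. Read this way, the conjectures fail for a class with two members.

Let the domain consist of a point $x_0$ and a three-point set $Y$, and let the class be $\{\emptyset,Y\}$. Put mass $\epsilon$ on each of two points of $Y$ and the rest on $x_0$. A learner who knows the two points labels exactly one of them positive, and achieves accuracy $\epsilon$ without data. A supervised learner with at most $1/(20\epsilon)$ examples sees only $x_0$ with probability at least $0.9$. Its output is always constant on some pair in $Y$. So for some pair and some target its error is at least $2\epsilon$ with probability at least $0.9/6$.

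This is just the factor two of [19]. To get past it we give the supervised learner accuracy $K\epsilon$, as is done with $K=2$ in [15]. Our upper bounds hold with $K=50$, and our lower bounds hold for every fixed $K$, however large.

A second issue is that a saving can disappear when irrelevant hypotheses are added, because they slow down the semi-supervised learner. Theorem 3 shows that adding the complement of one member makes the agnostic conjecture true for any VC class. We therefore study both the class itself and the largest saving over its subclasses.

## 4 A Model for Comparing the Two Learners

Let $H$ be a class of at least two functions from $X$ to $\{0,1\}$. We identify functions with sets, so $g\triangle h$ is the set where $g$ and $h$ disagree. Under a distribution $D$ on $X$, the *distance* between $g$ and $h$ is $D(g\triangle h)$. Diameters and covers refer to this distance. We make the usual measurability assumptions.

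For a distribution $P$ on $X\times\{0,1\}$, the *excess error* of a classifier $f$ is $\mathrm{Err}^P(f)-\inf_{h\in H}\mathrm{Err}^P(h)$. In the *agnostic* setting every $P$ is admissible. In the *realizable* setting the labels are given by a member of $H$. Learners may be randomized and may output classifiers outside $H$.

Let $m(A,H,D,\epsilon,\delta)$ be the least integer $m\ge1$ such that, for every sample size at least $m$ and every admissible $P$ with marginal $D$, learner $A$ has excess error above $\epsilon$ with probability at most $\delta$. Put
$$n(H,D,\epsilon,\delta)=\min_A m(A,H,D,\epsilon,\delta).$$
The minimum is taken separately for each $D$, so this is the sample complexity of the best semi-supervised learner.

**Definition 1 (Gap).** Fix $K\ge50$ and $0<\delta\le1/10$. The *gap* and the *hereditary gap* of $H$ are
$$G(H,\epsilon)=\inf_A\ \sup_D\ \frac{m(A,H,D,K\epsilon,\delta)}{n(H,D,\epsilon,\delta)},\qquad \widehat G(H,\epsilon)=\sup_{H'\subseteq H}G(H',\epsilon).$$
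Here $D$ ranges over the distributions with a finite denominator. Superscripts $\mathrm{re}$ and $\mathrm{ag}$ indicate the setting.

**Definition 2 (The conjectures).** The class $H$ *satisfies the conjecture* in a given setting if there are constants $K,C$ and one supervised learner $A$ such that
$$m(A,H,D,K\epsilon,\delta)\le C\,n(H,D,\epsilon,\delta)$$
for all $D$ and all $\epsilon,\delta<1/C$.

For $K=1$ these are essentially Conjectures 3 and 4 of [3]. If $G(H,\epsilon)$ is unbounded as $\epsilon\to0$ for every $K$ and $\delta$, then $H$ does not satisfy the conjecture.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K$ and $\delta$. Statements about gaps assume that $\epsilon$ is below a threshold depending only on $K$ and $\delta$.

Besides the VC dimension $d$, we use three parameters of $H$.

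- **The disagreement cover number $\tau$.** Let $\mathrm{DIS}(H)$ be the set of points on which some two members of $H$ disagree. Then $\tau$ is the least $k$ such that every finite subset of $\mathrm{DIS}(H)$ is covered by $k$ sets of the form $g\triangle h$ with $g,h\in H$. If there is no such $k$, then $\tau=\infty$.
- **The star number $s$.** This is the supremum of all $N$ for which there are distinct points $a_1,\dots,a_N$ and $h_0,\dots,h_N\in H$ with $(h_i\triangle h_0)\cap\{a_1,\dots,a_N\}=\{a_i\}$ for $1\le i\le N$. Note that $d\le s$. We write $\sigma=\min\{s,1/\epsilon\}$.
- **The local entropy $\lambda(\epsilon)$.** This is the supremum of $\ln M$ over all families of $M$ members of $H$ whose pairwise distances lie in $[r,4r]$, for some $r\ge\epsilon$ and some finitely supported distribution.

We rely on four known facts.

**(F1)** (Haussler [18].) Under any distribution and for $0<t\le1$, a subset of $H$ with pairwise distances at least $t$ has at most $(C/t)^d$ members. So $H$ has a $t$-cover of that size.

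**(F2)** (Blumer et al. [5].) Consider a set system of VC dimension at most $d$ in which every set has probability at least $t$. For $k\ge\max\{d,8/t\}$, a sample of $k$ points misses some set with probability at most $2(2ek/d)^d2^{-tk/2}$. For $t=1/2$ this gives the bound $e^{Cd-ck}$ for all $k\ge0$.

**(F3)** (Talagrand's inequality in Bousquet's form; see [6].) Let $Z$ be the largest absolute difference between the mean and the empirical mean on $m$ points, over a class of $[-1,1]$-valued functions with variances at most $v$. With probability at least $1-\delta$,
$$Z\le2\,\mathbb EZ+C\sqrt{v\ln(1/\delta)/m}+C\ln(1/\delta)/m.$$

**(F4)** (Hanneke and Yang [17].) Fix $h_0\in H$ and a finitely supported measure. The union of all sets $h\triangle h_0$, $h\in H$, of mass at most $t$ has mass at most $st$. Indeed, in a minimal subfamily covering the same support points, each set has a private point, and these points form a star.

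For $\epsilon\le1/4$ the parameters are related by
$$c\,(d+\ln\sigma)\le\lambda(\epsilon)\le C\,d\ln(2\sigma),\tag{1}$$
as in [17]. For the lower bound, use a binary code of relative distance $1/4$ on a shattered set, and the uniform distribution on a star with $\lfloor\sigma\rfloor$ points. For the upper bound, (F4) shows that a family as in the definition of $\lambda$ is unanimous outside a set of mass $\min\{1,4rs\}$. Apply (F1) to the conditional distribution on that set.

## 5 When the Conjectures Hold

**Theorem 3 (Agnostic dichotomy).** *A class $H$ of finite VC dimension $d$ satisfies the agnostic conjecture if and only if $\tau<\infty$. More precisely:*

*(a) If $\tau<\infty$, then for every ERM learner $A$, every $D$, every $\epsilon\in(0,1)$ and every $\delta\le1/10$,*
$$m(A,H,D,50\epsilon,\delta)\le C\,d\ln(2\tau)\;n(H,D,\epsilon,\delta).$$

*(b) If $\tau=\infty$, then there is $c'>0$, depending only on $K$, $\delta$ and $d$, such that*
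$$c'\ln(1/\epsilon)\le G^{\mathrm{ag}}(H,\epsilon)\le C\,d\ln(1/\epsilon).$$

Thresholds, unions of $k$ intervals, boxes, balls and halfspaces all have $\tau=1$, since any finite set lies inside one member and outside another. Unit intervals on the line and unit balls in Euclidean space have $\tau=\infty$.

**Theorem 4 (The hereditary gap of every class).** *For every class $H$,*
$$\widehat G^{\mathrm{re}}(H,\epsilon)\asymp d+\ln\min\{s,1/\epsilon\}\qquad\text{and}\qquad\widehat G^{\mathrm{ag}}(H,\epsilon)\asymp\lambda(\epsilon).$$
*The hidden constants do not depend on $H$ or $\epsilon$, and every ERM learner attains the upper bounds. If $d=\infty$, all four quantities are infinite.*

The parameters $d$ and $s$ do not determine the agnostic value. The following two classes on $\mathbb N$ both have VC dimension $d$ and $s=\infty$.

- The sets of size at most $d$ have $\lambda(\epsilon)\asymp d\ln(1/\epsilon)$. To see this, take a code of length $d$ and distance $d/2$ over an alphabet of size $\lfloor1/\epsilon\rfloor$.
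- The subsets of $\{1,\dots,d\}$ together with all singletons have $\lambda(\epsilon)\asymp d+\ln(1/\epsilon)$. At most $2^d+2/\epsilon+1$ of them can be $\epsilon$-separated.

**Corollary 5.** *For every class $H$ the following are equivalent.*

1. *The star number of $H$ is finite.*
2. *All subclasses of $H$ satisfy the realizable conjecture with the same constants $K,C$.*
3. *All subclasses of $H$ satisfy the agnostic conjecture with the same constants $K,C$.*

**Theorem 6 (No realizable dichotomy).** *Let $\varphi\ge1$ be any function with $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$. There is a class $H$ of VC dimension at most 2 with $G^{\mathrm{re}}(H,\epsilon)\to\infty$ and $G^{\mathrm{re}}(H,\epsilon)\lesssim\varphi(\epsilon)$.*

## 6 The Value of Knowing the Unlabeled Distribution

Section 6.1 develops the construction behind most of our lower bounds. Section 6.2 proves the realizable half of Theorem 4. Section 6.3 proves the agnostic half, Theorem 3 and Corollary 5. Section 6.4 proves Theorem 6.

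We first record what a pair of hypotheses costs a semi-supervised learner.

**Lemma 7.** *Let $g,h\in H$ be at distance $\rho$ under $D$. Let $\delta\le1/10$ and $n=n(H,D,\epsilon,\delta)$.*

*(a) (Realizable case.) If $\rho>2\epsilon$, then $(1-\rho)^n\le2\delta$, and so $n\rho\ge4/5$.*

*(b) (Agnostic case.) If $\rho\ge8\epsilon$, then $n\ge c\rho\ln(1/\delta)/\epsilon^2$.*

*Proof.* (a) If the sample misses $g\triangle h$, the learner has the same input under both targets and fails for at least one. The second claim follows from $(1-\rho)^n\ge1-n\rho$.

(b) Put $\gamma=4\epsilon/\rho\le1/2$. Outside $g\triangle h$ use the common label. Inside it, let the label follow $g$ with probability $(1+\gamma)/2$ under one distribution, and follow $h$ with that probability under another. The two excess errors of any classifier sum to at least $\gamma\rho=4\epsilon$. So the learner yields a test between the distributions with both error probabilities at most $\delta$. Their Kullback–Leibler divergence is at most $3\rho\gamma^2=48\epsilon^2/\rho$. The Bretagnolle–Huber inequality [22] gives $2\delta\ge\frac12e^{-48n\epsilon^2/\rho}$. □

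### 6.1 Planting Trick

We add a small amount of mass to the region where the target departs from a default classifier. A learner who knows the distribution sees this region at once. A supervised learner gains only $O(\epsilon)$ information about it from each example.

**Lemma 8 (Planting trick).** *Let $\mu$ be a distribution on $X$, let $f_0$ be any classifier, and let $a\in(0,1]$. Let $A_1,\dots,A_M$ be sets with $\mu(A_j)\ge a\epsilon$. Put $p=4K\epsilon\le1/2$ and*
$$D_j=(1-p)\mu+p\,\mu(\cdot\mid A_j).$$
*Assume the following.*

*(i) For each $j$ there is $h_j\in H$ with $A_j\subseteq h_j\triangle f_0$ and $\mu(h_j\triangle f_0)\le\epsilon/4$.*

*(ii) Under each $D_j$, every member of $H$ is within $\epsilon/2$ of $f_0$ or of $f_0\triangle A_j$.*

*(iii) Every set $F$ with $\mu(F)\le5K\epsilon$ satisfies $\mu(F\mid A_j)\ge1/2$ for at most $\beta M$ indices $j$.*

*Then $G^{\mathrm{ag}}(H,\epsilon)\ge c'(\ln(1/\beta)-1)$, where $c'>0$ depends only on $K,\delta,a$. If in addition $Y=\bigcup_j(h_j\triangle f_0)$ has $\mu(Y)\le\epsilon/a$, then $G^{\mathrm{re}}(H,\epsilon)$ obeys the same bound.*

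*Proof.* A learner who knows $D_j$ outputs whichever of $f_0$ and $f_0\triangle A_j$ has smaller empirical error. By (ii), one of the two has excess error at most $\epsilon/2$. They differ on a set of mass at most $p+\epsilon/4\le5K\epsilon$. Bernstein's inequality therefore gives, in both settings,
$$n(H,D_j,\epsilon,\delta)\le CK\ln(1/\delta)/\epsilon.\tag{2}$$

We now construct admissible distributions $P_j$ with marginals $D_j$, and a reference distribution $Q$, with two properties:

- $\mathrm{KL}(P_j\|Q)\le B\epsilon$, where $B$ depends only on $K$ and $a$.
- If $f$ has excess error at most $K\epsilon$ under $P_j$, then $F=f\triangle f_0$ satisfies $\mu(F)\le5K\epsilon$ and $\mu(F\mid A_j)\ge1/2$.

*Agnostic case.* Under $Q$, draw $x\sim\mu$ and flip the label $f_0(x)$ with probability $1/4$. Under $R_j$, draw $x\sim\mu(\cdot\mid A_j)$ and use the label $1-f_0(x)$. Let $P_j=(1-p)Q+pR_j$. The density of $R_j$ with respect to $Q$ is at most $4/\mu(A_j)$, so
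$$\mathrm{KL}(P_j\|Q)\le\chi^2(P_j\|Q)\le4p^2/\mu(A_j)\le64K^2\epsilon/a.$$
For every $f$,
$$\mathrm{Err}^{P_j}(f)-\mathrm{Err}^{P_j}(f_0)=\tfrac12(1-p)\mu(F)-p\,\mu(F\mid A_j).$$
For $f=h_j$ this is at most $\epsilon/8-p$. So the excess error of $f$ is at least
$$\tfrac14\mu(F)+p\bigl(1-\mu(F\mid A_j)\bigr)-\epsilon/8,$$
which gives the second property.

*Realizable case.* Let $P_j$ be $D_j$ labeled by $h_j$. The mass $w=D_j(Y)\le(4K+1/a)\epsilon$ does not depend on $j$, and all the $P_j$ coincide outside $Y$. Let $Q$ coincide with them there. On $Y$, let $Q$ have total mass $w$, with $x\sim\mu(\cdot\mid Y)$ and a fair random label.

The distribution $D_j(\cdot\mid Y)$ is a mixture of $\mu(\cdot\mid Y)$ and $\mu(\cdot\mid A_j)$. Its density with respect to $\mu(\cdot\mid Y)$ is thus at most $1/a^2$, and $\mathrm{KL}(P_j\|Q)\le w\ln(2/a^2)$. Error at most $K\epsilon$ forces $p(1-\mu(F\mid A_j))\le K\epsilon$ and $(1-p)(\mu(F)-\epsilon/4)\le K\epsilon$. This gives the second property.

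*Conclusion.* Let $A$ be any learner for which $m=\max_jm(A,H,D_j,K\epsilon,\delta)$ is finite. Choose $J$ uniformly, and consider the event that the output of $A$ has excess error at most $K\epsilon$ under $P_J$. Its probability is at least $0.9$ when the sample is drawn from $P_J^m$. By (iii), its probability is at most $\beta$ when the sample is drawn from $Q^m$ independently of $J$. The data processing inequality gives
$$mB\epsilon\ge0.9\ln(1/\beta)-\ln2.$$
Dividing by (2) finishes the proof. □

To use the trick in an arbitrary class, we need many hypotheses that depart from one classifier on nearly disjoint sets. Put $L=\lceil1000K\rceil$.

**Definition 9.** Hypotheses $h_1,\dots,h_M$ form a *sunflower* if there are a finitely supported distribution $\mu$ and a classifier $f_0$ such that the *petals* $A_j=h_j\triangle f_0$ satisfy
$$\frac\epsilon{32}\le\mu(A_j)\le\frac\epsilon4,\qquad\mu(A_i\cap A_j)\le\frac\epsilon{128L}\quad(i\ne j).$$

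A sunflower, viewed as a class, satisfies (i)–(iii) of Lemma 8 with $\beta=L/M$ and any $a\le1/32$. Condition (i) is immediate. For (ii), note that $\mu(A_i\mid A_j)\le1/(4L)$ for $i\ne j$, so $D_j(A_i)\le\epsilon/4+p/(4L)\le\epsilon/2$. For (iii), suppose that $F$ contains half the mass of each of $L$ petals. Summing over those petals,
$$\mu(F)\ge\sum_j\mu(A_j)\Bigl(\frac12-\frac{L-1}{4L}\Bigr)\ge\frac{L\epsilon}{128}>5K\epsilon.$$

**Lemma 10 (Large sunflowers exist).** *There are positive constants $q,C_K,c_K$, depending only on $K$, for which the following hold.*

*(a) If $H$ shatters $qb+1$ points, with $b\ge1$, then it contains a sunflower of size at least $e^b$ whose petals have a union of mass at most $q\epsilon/4$.*

*(b) If $d<\infty$ and $\lambda(\epsilon)\ge C_Kd$, then $H$ contains a sunflower of size at least $e^{c_K\lambda(\epsilon)}$.*

*Proof.* (a) Let $q=\lceil(2e)^{32L}\rceil$. A random word in $\{1,\dots,q\}^b$ agrees with a given word in more than $b/(32L)$ places with probability at most $2^bq^{-b/(32L)}\le e^{-b}$. A greedy choice therefore gives at least $e^b$ words, any two of which agree in at most $b/(32L)$ places.

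Arrange $qb$ of the shattered points in a $b\times q$ grid and give each mass $\epsilon/(4b)$. Put the remaining mass on the last point. For each word, choose a hypothesis whose trace on the shattered set is the graph of the word. These form the required sunflower, with $f_0=\emptyset$.

(b) Take $e^{\lambda(\epsilon)}$ hypotheses as in the definition of $\lambda$. At least half of them agree at an arbitrarily chosen point $x_0$. Keep these, and let $M_0$ be their number. Mixing the distribution with the point mass at $x_0$ scales all their distances by the same factor. So we obtain a distribution $\mu$ under which these distances lie in $[r,4r]$ with $r=\epsilon/16$.

Put $\eta=1/(8L)$ and $T=M_0^{\eta/32}$. If $C_K$ is large enough, then $T\ge4$ and, by (F1), $H$ has an $(\eta/8)$-cover of size at most $T$ under every distribution.

We maintain a nonempty family $\mathcal F$, a center $f_0$, and a number $R\le4r$ such that each $A_h=h\triangle f_0$, $h\in\mathcal F$, has mass at most $R$. Initially $\mathcal F$ is the whole family, $f_0$ is one of its members, and $R=4r$.

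Suppose that for some $g\in\mathcal F$ the family
$$\mathcal F_g=\{h\in\mathcal F:\mu(A_h\cap A_g)\ge\eta r\}$$
has at least $|\mathcal F|/T$ members. Take an $(\eta/8)$-cover of size at most $T$ under $\mu(\cdot\mid A_g)$. Some element $f$ of the cover is within $\eta/8$ of at least $|\mathcal F_g|/T$ members of $\mathcal F_g$. Let these members be the new family. Let the new center equal $f$ on $A_g$ and $f_0$ elsewhere. Each retained $h$ is at distance at most
$$\mu(A_h\setminus A_g)+\tfrac\eta8\,\mu(A_g)\le R-\eta r+\eta r/2$$
from the new center. So we may decrease $R$ by $\eta r/2$.

Since $R$ stays nonnegative, there are at most $8/\eta$ such steps. The final family has size at least $M_0T^{-16/\eta}=\sqrt{M_0}\ge2$, and $|\mathcal F_g|<|\mathcal F|/T$ for all its members $g$.

The members are $r$-separated, so at most one has $\mu(A_h)<r/2$. Discard it. Every remaining $g$ belongs to $\mathcal F_g$. Repeatedly select a remaining $g$ and delete $\mathcal F_g$. This selects at least $T/2$ hypotheses. Their petals have masses in $[r/2,4r]=[\epsilon/32,\epsilon/4]$, and their pairwise intersections have mass below $\eta r=\epsilon/(128L)$. Finally, $\ln(T/2)\ge\frac12\ln T\ge c_K\lambda(\epsilon)$. □

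### 6.2 The Gap in the Realizable Case

We begin with the upper bound. A good semi-supervised learner forces the class to have few separated hypotheses near any target. A supervised learner can then eliminate each of them together with its neighborhood.

**Theorem 11 (Upper bound).** *Let $d<\infty$, $\delta\le1/10$, and $n=n(H,D,\epsilon,\delta)$ in the realizable setting. Every ERM learner $A$ satisfies*
$$m(A,H,D,4\epsilon,\delta)\le Cn\bigl(d+\ln\sigma+\ln(1/\delta)\bigr).$$

*Proof.* Fix the target $h^*$. For $r=4\epsilon,8\epsilon,16\epsilon,\dots$, let $H_r$ be the set of hypotheses whose distance from $h^*$ lies in $(r,2r]$. If $H_r$ is nonempty, Lemma 7(a) gives $nr\ge2/5$. Let $\mathcal N_r$ be a maximal subset of $H_r$ with pairwise distances above $2\epsilon$.

We bound $|\mathcal N_r|$ by a local version of the counting argument in [4]. Run the optimal semi-supervised learner on $n$ examples labeled by $g\in\mathcal N_r$. It succeeds with probability at least $0.9$. By Markov's inequality, with probability at least $1/2$ the labels differ from those of $h^*$ in at most $k=4nr$ positions. So we can fix the unlabeled sample and the learner's random bits so that both events hold for at least $0.4|\mathcal N_r|$ choices of $g$.

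These choices have distinct label vectors, because one output cannot be within $\epsilon$ of two of them. By (F4), all their disagreements with $h^*$ lie in one set of $u\le\min\{sk,n\}\le\sigma k$ positions. Since
$$\sum_{i\le k}\binom ui\le\sigma^k(1+1/\sigma)^u\le(e\sigma)^k,$$
we obtain $|\mathcal N_r|\le3(e\sigma)^{4nr}$.

Now draw $m$ examples labeled by $h^*$, and fix $g\in\mathcal N_r$. The set $g\triangle h^*$ has mass above $r\ge4\epsilon$. So every $h$ within $2\epsilon$ of $g$ errs on at least half of its mass. Let $Z$ be the number of examples that fall in it. By (F2) for the conditional distribution on this set, some such $h$ is consistent with the sample with probability at most
$$\mathbb E\,e^{Cd-cZ}\le e^{Cd-c_1mr},$$
where $c_1>0$ is absolute.

Every member of $H_r$ is within $2\epsilon$ of a member of $\mathcal N_r$. Hence $H_r$ contains a consistent hypothesis with probability at most
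$$3\exp\bigl(4nr\ln(e\sigma)+Cd-c_1mr\bigr).$$
For $m$ at least the stated bound and $nr\ge2/5$, this is at most $(\delta/2)^{5nr}$. The sum over the nonempty $H_r$ is at most $\delta$. □

The lower bound has two parts. The term $d$ comes from planting. The term $\ln\sigma$ comes from making one point rare, so that its absence from the sample says little.

**Lemma 12.** *Let $Y$ be a set of $W$ points containing distinct points $a_1,\dots,a_N$, where $N\ge200$ and $K\epsilon W^2\le1/20$. Suppose that $h_1,\dots,h_N\in H$ and a classifier $f_0$ satisfy $(h_i\triangle f_0)\cap Y=\{a_i\}$. Let $D_i$ give mass $2K\epsilon$ to $a_i$ and spread the rest evenly over $Y\setminus\{a_i\}$. Then in the realizable setting every learner $A$ satisfies*
$$\max_im(A,H,D_i,K\epsilon,\delta)>\tfrac18W\ln N.$$

*Proof.* Choose $i$ uniformly. Draw $m=\lfloor\frac18W\ln N\rfloor$ points from $D_i$ and label them by $h_i$. Each point other than $a_i$ has the same mass $u\in[1/W,2/W]$. All masses exceed $K\epsilon$, so the learner must label all of $Y$ correctly.

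The point $a_i$ is drawn with probability at most $2K\epsilon m\le1/10$. Each other $a_j$ is missed with probability $(1-u)^m\ge e^{-4m/W}\ge N^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, none of them occurs with probability at most $\sqrt N/(N-1)\le1/10$.

In the remaining case, all labels agree with $f_0$ and at least two of the $a_j$ are unseen. Given such a sample, $i$ is uniform on the unseen indices, so the learner succeeds with probability at most $1/2$. Its total success probability is at most $0.7<1-\delta$. □

**Theorem 13 (Lower bound).** *Every class satisfies $\widehat G^{\mathrm{re}}(H,\epsilon)\gtrsim d+\ln\sigma$.*

*Proof.* A point mass has $n=1$, so $\widehat G^{\mathrm{re}}\ge1$. We may therefore ignore additive constants, and it suffices to treat the two terms separately.

For the first term, take the sunflower of Lemma 10(a) with $b=\lfloor(d-1)/q\rfloor$, or with arbitrarily large $b$ if $d=\infty$. The realizable part of Lemma 8 applies with $a=4/q$. It gives $\widehat G^{\mathrm{re}}\gtrsim b-\ln L-1$, and hence $\widehat G^{\mathrm{re}}\gtrsim d$.

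For the second term we may assume $s\ge200$. Take a star with $N=\min\{s,\lfloor\epsilon^{-1/3}\rfloor\}$ points. Let $H'=\{h_1,\dots,h_N\}$, leaving out the center $h_0$. Apply Lemma 12 to $H'$ with $W=N$ and $f_0=h_0$.

A learner who knows $D_i$ outputs $h_j$ if it sees $a_j$ with a label different from $h_0(a_j)$, and outputs $h_i$ otherwise. It fails only if the target is some $h_j$ with $j\ne i$ and $a_j$ is not drawn. So $n(H',D_i,\epsilon,\delta)\le\lceil N\ln(1/\delta)\rceil$. It follows that $G^{\mathrm{re}}(H',\epsilon)\gtrsim\ln N\gtrsim\ln\sigma$. □

Passing to a subclass increases neither $d$ nor $s$. So Theorems 11 and 13 prove the realizable half of Theorem 4.

### 6.3 The Gap in the Agnostic Case

One upper bound serves both Theorem 3 and Theorem 4.

**Lemma 14 (Upper bound).** *Let $\Lambda\ge1$ and $\epsilon\in(0,1)$. Suppose that the following holds under every finitely supported distribution: if $H$ has diameter $\Delta'$, and $j\ge1$ is an integer with $2^{-j}\Delta'\ge\epsilon$, then $H$ has a $2^{-j}\Delta'$-cover of size at most $e^{\Lambda j}$. Then for every ERM learner $A$, every $D$ and every $\delta\le1/10$, in the agnostic setting,*
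$$m(A,H,D,50\epsilon,\delta)\le C\Lambda\,n(H,D,\epsilon,\delta).$$

*Proof.* Let $\Delta$ be the diameter of $H$ under $D$. If $\Delta\le16\epsilon$, every member of $H$ has excess error at most $16\epsilon$. So assume $\Delta>16\epsilon$. By Lemma 7(b) it suffices to treat sample sizes
$$m\ge C_1\Lambda\Delta\ln(1/\delta)/\epsilon^2,\tag{3}$$
where $C_1$ is a large absolute constant.

Fix $h_0\in H$. With independent uniform signs $\xi_i$, put
$$R=\mathbb E\sup_{h\in H}\Bigl|\frac1m\sum_{i=1}^m\xi_i\mathbf 1\{x_i\in h\triangle h_0\}\Bigr|.$$
Let $\Delta_m$ be the diameter of $H$ under the empirical distribution. Symmetrization gives $\mathbb E\Delta_m\le2\Delta+4R$.

Condition on the sample. Chain from $h_0$ through the covers at the scales $t_j=2^{-j}\Delta_m\ge\epsilon$. At level $j$ there are at most $e^{2\Lambda j}$ links, each supported on at most $3t_jm$ positions. By the maximal inequality for finitely many Rademacher sums, this level contributes at most $C\sqrt{t_j\Lambda j/m}$. What remains after the last level is supported on at most $2\epsilon m$ positions. Summing over the levels and applying Jensen's inequality,
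$$R\le2\epsilon+C\sqrt{\Lambda(\Delta+R)/m}.$$
Hence $R\le4\epsilon+C\sqrt{\Lambda\Delta/m}+C\Lambda/m$, which is at most $5\epsilon$ by (3).

The loss difference $\mathbf 1\{h(x)\ne y\}-\mathbf 1\{h_0(x)\ne y\}$ equals $\mathbf 1\{x\in h\triangle h_0\}$ times a sign that does not depend on $h$. Its variance is at most $\Delta$. Let $Z$ be the largest deviation of its empirical mean from its mean, over $h\in H$. Symmetrization gives $\mathbb EZ\le2R\le10\epsilon$. By (F3) and (3), $Z\le21\epsilon$ with probability at least $1-\delta$. The excess error of ERM is at most $2Z$. □

*Proof of Theorem 4, agnostic half.* For the upper bound, let $t\ge\epsilon$. A maximal $t$-separated set of hypotheses inside a ball of radius $2t$ has pairwise distances in $[t,4t]$. So the ball is covered by $e^{\lambda(\epsilon)}$ balls of radius $t$. Iterating, Lemma 14 applies to every subclass with $\Lambda=2\lambda(\epsilon)\ge1$.

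For the lower bound, first take a point mass on a point of $\mathrm{DIS}(H)$. There $n\lesssim1/\epsilon^2$ by Hoeffding's inequality, while Lemma 7(b) at accuracy $K\epsilon$ gives $m\gtrsim1/\epsilon^2$. So $\widehat G^{\mathrm{ag}}\gtrsim1$, and we may ignore additive constants.

By Lemma 8, a sunflower of size $M$ gives $\widehat G^{\mathrm{ag}}\gtrsim\ln(M/L)-1$. Lemma 10(a) thus yields $\widehat G^{\mathrm{ag}}\gtrsim d$. This suffices if $d=\infty$ or $\lambda(\epsilon)<C_Kd$. Otherwise Lemma 10(b) yields $\widehat G^{\mathrm{ag}}\gtrsim\lambda(\epsilon)$. □

In Theorem 3 we may not discard any hypothesis. We need a part of the domain on which the entire class is simple.

**Lemma 15.** *Suppose that $d<\infty$ and $\tau=\infty$, and fix $h_0\in H$. For every $N$ there are $N$ distinct points of $\mathrm{DIS}(H)$ such that each $h\in H$ differs from $h_0$ on at most $d$ of them.*

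*Proof.* The system $\mathcal B=\{h\triangle h_0:h\in H\}$ has VC dimension $d$, and its union is $\mathrm{DIS}(H)$. Fix a large integer $\ell$. We claim that some finitely supported distribution $\mu$ on $\mathrm{DIS}(H)$ gives mass at most $1/\ell$ to every member of $\mathcal B$.

Suppose not, and let $S\subseteq\mathrm{DIS}(H)$ be finite. The minimax theorem gives a distribution on $\mathcal B$ that covers each point of $S$ with probability at least $1/\ell$. The dual of $\mathcal B$ has VC dimension below $2^{d+1}$ [1]. By (F2) for the dual system, $S$ is covered by a number of members of $\mathcal B$ that depends only on $d$ and $\ell$. This contradicts $\tau=\infty$ and proves the claim.

Put $k=d+1$. Let $\pi$ be the probability that $k$ independent points from $\mu$ lie in a common member of $\mathcal B$. When they do, choose such a member and draw $\ell$ further points. By Markov's inequality, it contains at most one of them with probability at least $1/2$. So, with probability at least $\pi/2$, the first $k$ indices lie in a trace of $\mathcal B$ of size at most $k+1$ on the $k+\ell$ indices.

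By Sauer's lemma there are at most $(k+\ell+1)^d$ traces. A trace of size at most $k+1$ has at most $k+1$ subsets of size $k$. By exchangeability,
$$\frac\pi2\le\frac{(k+1)(k+\ell+1)^d}{\binom{k+\ell}k}.$$
The right side tends to zero as $\ell\to\infty$, because $k>d$.

Now draw $N$ points from $\mu$. Some $k$ of them lie in a common member of $\mathcal B$ with probability at most $N^k\pi$. Every atom of $\mu$ lies in a member of $\mathcal B$, so two of the points coincide with probability at most $N^2/\ell$. For large $\ell$ these two bounds sum to less than one. □

*Proof of Theorem 3.* Consider a finitely supported distribution under which $H$ has diameter $\Delta'\ge\epsilon$. The set $\mathrm{DIS}(H)$ has mass at most
$$\min\{\tau\Delta',1\}\le\Delta'\min\{\tau,1/\epsilon\}.$$
By (F1) for the conditional distribution on this set, $H$ has a $2^{-j}\Delta'$-cover of size at most $(C2^j\min\{\tau,1/\epsilon\})^d$. So Lemma 14 applies with $\Lambda=Cd\ln(2\min\{\tau,1/\epsilon\})$. This proves (a) and the upper bound in (b).

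Let $\tau=\infty$. Take the points $x_1,\dots,x_N$ of Lemma 15 with $N=\lceil4d/\epsilon\rceil$. We apply Lemma 8 to the whole class $H$, with $\mu$ uniform on these points, $f_0=h_0$, $A_j=\{x_j\}$ and $a=1/(5d)$.

Every $h\in H$ has $\mu(h\triangle h_0)\le d/N\le\epsilon/4$. Since $x_j\in\mathrm{DIS}(H)$, condition (i) holds. Under $D_j$, each $h$ is within $\epsilon/4$ of whichever of $f_0$ and $f_0\triangle\{x_j\}$ agrees with it at $x_j$. This gives (ii). Condition (iii) holds with $\beta=5K\epsilon$. Hence
$$G^{\mathrm{ag}}(H,\epsilon)\ge c'\Bigl(\ln\frac1{5K\epsilon}-1\Bigr),$$
which gives the lower bound in (b). It holds for every $K$ and $\delta$, so $H$ does not satisfy the agnostic conjecture. □

**Remark.** For unit intervals the lower bound holds even with absolutely continuous distributions, the case studied in [3]. Let $A_j=[3j,3j+1]$ for $1\le j\le\lceil4/\epsilon\rceil$. Let $\mu$ be uniform on their union and $f_0=\emptyset$. Conditions (i) and (iii) hold with $a=1/5$ and $\beta=10K\epsilon$. A unit interval meets at most one $A_j$, in an initial or final segment. So under $D_j$ the class has an $(\epsilon/2)$-cover consisting of $O(K)$ subsets of $A_j$. Choosing among these candidates, instead of two, changes only the constant in (2).

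*Proof of Corollary 5.* If $s=\infty$, Theorem 4 and (1) show that both hereditary gaps diverge for every $K$ and $\delta$. So (2) and (3) each imply (1).

Let $s<\infty$. Then $\lambda(\epsilon)\le Cs\ln(2s)$. Lemma 14, whose constants do not depend on $\delta$, gives (3).

For (2) we also need a constant independent of $\delta$. Fix a subclass, a distribution and a target, and let $n$ be the semi-supervised sample complexity at $\delta\le1/10$. Call a hypothesis *bad* if its error exceeds $2\epsilon$. By Lemma 7(a), a fixed bad hypothesis is consistent with $n$ fresh examples with probability at most $2\delta$.

Draw $7s$ blocks of $n$ examples. A minimal subsample with the same version space as the whole sample is a star centered at the target. So some $s$ blocks already determine the version space. For each set of $s$ blocks, select a bad hypothesis consistent with them, if there is one, looking only at those blocks. If the final version space contains a bad hypothesis, then one of the selected hypotheses is consistent with the other $6s$ blocks. This has probability at most
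$$\binom{7s}s(2\delta)^{6s}\le2^s(4\delta)^{6s}\le\delta.$$
So ERM reaches accuracy $2\epsilon$ with $7sn$ or more examples. □

### 6.4 No Dichotomy in the Realizable Case

To prove Theorem 6, we add hypotheses that prevent each star from being useful until $\epsilon$ is very small.

*Proof of Theorem 6.* For each $N\ge200$, choose a positive integer $M_N$ such that $\varphi(\epsilon)\ge N$ whenever $\epsilon\le1/M_N$. The domain consists of a point $o$ and disjoint blocks, one for each $N$. Block $N$ has points $z,a_1,\dots,a_N,b_1,\dots,b_{M_N}$. The class consists of $\emptyset$, $\{o\}$ and, within each block, all the sets
$$\{o,b_j\},\qquad\{z,a_i\},\qquad\{a_i,b_j\}.$$
Its members have at most two points, so its VC dimension is at most 2.

*The gap diverges.* Let $Y$ be block $N$ together with $o$, and let $W=|Y|$. For all sufficiently small $\epsilon$, Lemma 12 applies with $f_0=\{z\}$ and $h_i=\{z,a_i\}$.

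Neither $\{z\}$ nor any $\{b_j\}$ is a trace of $H$ on $Y$. So a trace is determined by its points other than $a_i$. A learner who knows $D_i$ only needs to see these, and there are at most two of them. Thus $n\le\lceil W\ln(2/\delta)\rceil$, and $G^{\mathrm{re}}(H,\epsilon)\gtrsim\ln N$ for all sufficiently small $\epsilon$. Since $N$ is arbitrary, the gap diverges.

*The gap grows slowly.* Given $\epsilon$, let $U$ consist of the points $z$ and $a_i$ of all blocks with $M_N\le1/\epsilon$. Then $|U|\le(\varphi(\epsilon)+1)^2$. Let $T$ be the set of positive points in the sample. If $T\notin H$ and some $T\cup\{x\}$ with $x\in U$ is a consistent member of $H$, the supervised learner outputs it. Otherwise it outputs $T$.

Fix $D$ and put $n=n(H,D,\epsilon,\delta)$. Call a point *light* if its mass is below $1/(10n)$, and *heavy* otherwise. Two members of $H$ differ in at most four points. So Lemma 7(a) implies:

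$(*)$ Two members of $H$ that differ only in light points are within $2\epsilon$ of each other.

We claim that every light point $x\notin U$ has mass at most $2\epsilon$. For $x=o$, apply $(*)$ to $\emptyset$ and $\{o\}$. For $x=b_j$, apply it to $\{o\}$ and $\{o,b_j\}$. Otherwise $x$ is the point $z$ or a point $a_i$ of a block with $M_N>1/\epsilon$. That block has a point $b_j$ of mass below $\epsilon$. If $x$ had mass above $2\epsilon$, this $b_j$ would be light too. Then the pair $\emptyset,\{a_i,b_j\}$ or the pair $\{z,a_1\},\{a_1,b_j\}$ would contradict $(*)$.

Take $m\ge10n\ln((|U|+2)/\delta)$ examples. With probability at least $1-\delta$, every heavy point of $U$ and of the target is drawn. On this event there are three cases.

- The learner outputs $T\cup\{x\}$. By consistency $x$ was not drawn, so it is light. The unseen points of the target are light as well, and $(*)$ applies.
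- The learner outputs $T\in H$. Again $(*)$ applies.
- The learner outputs $T\notin H$. Then $T$ is a single point, and the target is $T\cup\{x\}$ for a light point $x\notin U$. By the claim, $x$ has mass at most $2\epsilon$.

In every case the error is at most $2\epsilon$. Hence $G^{\mathrm{re}}(H,\epsilon)\lesssim\ln(|U|+2)\lesssim\varphi(\epsilon)$. □

## 7 Conclusion

With a constant factor allowed in accuracy, the agnostic conjecture of Ben-David, Lu and Pál holds for a VC class exactly when its disagreement cover number is finite. For every other VC class it fails by a logarithmic factor. When both learners may restrict attention to a subclass, the largest saving is determined up to constants for every class and in both settings. No supervised learner improves on ERM in this comparison by more than a constant factor.

These results concern the idealized model in which the unlabeled distribution is known exactly, and the distributions in our lower bounds depend on $\epsilon$.

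Two questions remain open. We have not characterized the individual classes that satisfy the realizable conjecture, and Theorem 6 shows that such a characterization cannot come with a dichotomy of rates. We also have no criterion for individual classes of infinite VC dimension, although Theorem 4 shows that their hereditary gaps are always infinite.

## References

[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

[2] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

[3] S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

[4] G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2), 1991.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

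[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[8] N. H. Bshouty, Y. Li, and P. M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences*, 75(6), 2009.

[9] M. Darnstädt and H. U. Simon. Smart PAC-learners. *Theoretical Computer Science*, 412(19), 2011.

[10] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. In *STACS*, 2013.

[11] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40(3), 1994.

[12] S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

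[13] S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

[14] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[15] A. Golovnev, D. Pál, and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

[16] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner. When can unlabeled data improve the learning rate? In *COLT*, 2019.

[17] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

[19] M. Kääriäinen. Generalization error bounds using unlabeled data. In *COLT*, 2005.

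[20] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[21] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *NIPS*, 2011.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.
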